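# Multilevel Recursive Gradients for Eigenvalue Computation with Application to the Optimal Cost of Noisy Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many matrix-vector products of each accuracy are needed to compute a leading eigenvector under adversarial noise. Existing guarantees for noisy power methods require every product to have relative error below the eigengap $\Delta$. We give a deterministic algorithm that keeps the accelerated count of $\widetilde O(\Delta^{-1/2})$ products although, simultaneously for all $\delta$, only $\widetilde O(1+\sqrt{\delta/\Delta})$ of them must be accurate to $\delta$. Matching lower bounds show that this one algorithm is nearly optimal for every price of accuracy that satisfies a doubling condition. If accuracy $\delta$ costs $\delta^{-p}$ with $p>1/2$, the whole computation costs about as much as its single most accurate product. At the mini-batch price $p=2$, the gap dependence improves from $\Delta^{-5/2}$ to the optimal $\Delta^{-2}$ without any unbiasedness assumption. The main tool is a positive definite linear solver that attains the Chebyshev rate with $O(1)$ correct bits per product on average.

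**Keywords:** Adversarial noise, principal component analysis, inexact matrix-vector products, mixed precision

## 1. Introduction

The leading eigenvector of a symmetric matrix is the basic object of principal component analysis (PCA), and at large scale it is computed from matrix-vector products. Formally, let $0\preceq A\preceq I$ be a $d\times d$ matrix with eigenvalues $\lambda_1=\cdots=\lambda_k>\lambda_{k+1}\ge\cdots\ge\lambda_d$. Let $U_k$ be an orthonormal basis of its leading eigenspace, and let $0<\Delta\le\lambda_k-\lambda_{k+1}$. We seek a unit vector $w$ with

$$\sin^2\theta(w,U_k)=1-\|U_k^\top w\|^2\le\mathrm{tol}.\tag{1}$$

Products often come from sampling, quantization or an inner numerical procedure, so their accuracy has a price. For example, relative error $\delta$ takes about $\delta^{-2}$ samples. The noisy power method (Hardt and Price, 2014) covers all these cases at once by allowing adversarial errors. However, it needs error $O(\Delta\sqrt{\mathrm{tol}})$ in every product. Even with acceleration, the number of samples then scales as $\Delta^{-5/2}$ (Xu and Li, 2022; Aguié et al., 2026).

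Chen, Xu and Li (2022) asked whether a robustness framework can reach the statistical rate $1/(\Delta^2\,\mathrm{tol})$. They obtained $\widetilde O(\Delta^{-2}\mathrm{tol}^{-1}+\Delta^{-3})$ with a recursive gradient that mixes two batch sizes. Their analysis uses the martingale structure of sampling noise. A more basic question lies behind theirs:

*If the errors are adversarial and the algorithm chooses the accuracy of each product, how many products of each accuracy does it need?*

We show that about $\sqrt{\delta/\Delta}$ products must be accurate to $\delta$, and that this count can be met at all $\delta$ simultaneously. In particular, almost all products may have errors far larger than the gap.

The algorithm combines two ideas. First, it splits its trajectory into dyadic time scales. It multiplies only what each scale adds to a quadratic extrapolation from the next coarser scale. Fine scales need many products, but they carry little of a smooth trajectory, so these products can be crude.

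Second, an adversary can use crude products to excite fast oscillations. Ordinary friction strong enough to stop this would destroy acceleration. We instead damp each time scale roughly in proportion to its frequency, which slows the useful motion by only a constant factor.

The **contributions** of this paper are the following.

1. For a positive definite system with condition number $\kappa$, we reduce the residual by a constant factor with $O(\sqrt\kappa)$ adversarially perturbed products. The average product needs $O(1)$ correct bits, and only $O(1)$ products need accuracy of order $1/\kappa$ (Theorem 1).
2. For the eigenvector problem, we determine the number of products needed at each accuracy up to logarithms, and the finest accuracy needed up to a constant (Theorems 3 and 4). Convergence is global.
3. We deduce the optimal cost for general prices of accuracy (Corollary 5). At price $\delta^{-2}$ with only $J$ accuracies available, the optimal exponent of $1/\Delta$ is exactly $2+\frac{3}{2(4^J-1)}$ (Corollary 6). The known exponent $5/2$ is the case $J=1$.

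**Organization.** Section 2 discusses earlier work. Section 3 contains the algorithms and the upper and lower bounds. Section 4 derives costs and sample complexities, and Section 5 lists what remains open. All proofs are in the appendix.

## 2. Related Works

Hardt and Price (2014) and Balcan et al. (2016) analyzed the power method under adversarial noise, and Xu and Li (2022) added momentum. Aguié et al. (2026) proved the accelerated rate under the original noise conditions and showed that these conditions are tight for that iteration. Our results show that a different iteration needs such accuracy in only polylogarithmically many products.

Inexact Chebyshev and Krylov methods have a long history (Golub and Overton, 1988; Simoncini and Szyld, 2003; Gratton et al., 2019). Their relaxation strategies let the error grow as the residual falls. The admissible normwise error nevertheless stays below the order of the smallest eigenvalue.

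The closest precedent for the count $\sqrt{\delta/\Delta}$ has two levels. Given a surrogate whose Hessian is within $\delta$ of the true one, accelerated extragradient and sliding methods minimize a $\mu$-strongly convex function with $\widetilde O(1+\sqrt{\delta/\mu})$ exact gradients (Monteiro and Svaiter, 2013; Kovalev et al., 2022). Nesting such a scheme loses a constant factor per level, which becomes a polynomial loss over all dyadic accuracies. Theorem 1 avoids this loss.

Paing and Jacot (2026) study convex optimization when a gradient of absolute accuracy $\delta$ costs $\delta^{-p}$. They show that the total cost is that of one accurate gradient when $p>2$. For products with relative errors, we find the threshold $p=1/2$.

Several of our ingredients are known:

- Recursive and nested gradient estimators are due to Nguyen et al. (2017) and Zhou et al. (2018).
- Polynomial prediction across scales is standard in multiresolution analysis (Harten, 1996).
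- Damping by several relaxation times appears in viscoelasticity (Liu et al., 1976) and in aggregated momentum (Lucas et al., 2019).
- Our stability proof is a small-gain argument, in the control-theoretic style of Lessard et al. (2016).
- The outer loop is shift-and-invert (Garber et al., 2016), and one lower bound rescales a theorem of Simchowitz et al. (2018).

Table 1 compares the resulting guarantees.

**Table 1:** Logarithms and the dependence on the initial point are omitted. "Fine" counts the products whose error must be at most $\Delta$. "Cost" charges $\delta^{-2}$ for accuracy $\delta$, or one unit per sample. "A" indicates whether the bound allows adversarial noise.

| Reference | Products | Fine | Cost | A |
|---|---|---|---|---|
| Noisy power method (Hardt and Price, 2014) | $\Delta^{-1}$ | all | $\Delta^{-3}\mathrm{tol}^{-1}$ | yes |
| Accelerated version (Aguié et al., 2026) | $\Delta^{-1/2}$ | all | $\Delta^{-5/2}\mathrm{tol}^{-1}$ | yes |
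| Oja's algorithm (Jain et al., 2016) | $\Delta^{-2}\mathrm{tol}^{-1}$ | n/a | $\Delta^{-2}\mathrm{tol}^{-1}$ | no |
| iRSRG (Chen et al., 2022) | $\Delta^{-2}$ | n/a | $\Delta^{-2}\mathrm{tol}^{-1}+\Delta^{-3}$ | no |
| Theorem 3 | $\Delta^{-1/2}$ | $1$ | $\Delta^{-2}\mathrm{tol}^{-1}$ | yes |
| Theorem 4 (lower bound) | $\Delta^{-1/2}$ | $1$ | $\Delta^{-2}\mathrm{tol}^{-1}$ | yes |

## 3. Multilevel Recursive Gradients for Eigenvalue Computation

This section defines the noise model, solves linear systems in it, and then turns to eigenvectors and lower bounds.

### 3.1. Notations and notions

Let $\|\cdot\|$ be the Euclidean or spectral norm, $P=U_kU_k^\top$, and $\theta(w)=\theta(w,U_k)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

We assume $\mathrm{tol}\le1/16$. The algorithm receives a unit vector $w_0$ with $\|Pw_0\|\ge\gamma$, where $0<\gamma\le1/2$. A uniformly random $w_0$ qualifies for $\gamma=1/(10\sqrt d)$ with probability at least $0.9$. A tilde, as in $\widetilde O$, hides powers of $\log(1/(\Delta\gamma\,\mathrm{tol}))$.

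A *query* consists of a vector $v$ and a *tolerance* $\delta\in(0,1]$. The answer is $Av+\varepsilon$, where an adversary who sees the whole computation chooses $\varepsilon$ subject to

$$\|\varepsilon\|\le\delta\|v\|,\qquad\|P\varepsilon\|\le\delta\max\{\|Pv\|,\chi\|v\|\}.\tag{2}$$

Here $\chi\in[\gamma,1]$ is known. For $\chi=1$ the second condition is redundant, so only the size of the error is restricted. For $\chi=O(\gamma)$, Eq. (2) corresponds to the two-part condition of Hardt and Price (2014), which is designed for isotropic noise and a random start. All other arithmetic is exact.

The *precision profile* $N(\delta)$ of an algorithm is its worst-case number of queries with tolerance at most $\delta$. The worst case is over dimensions, instances, adversaries and random choices, with $\Delta,\gamma,\chi,\mathrm{tol}$ fixed. Thus $N(1)$ is the total number of products. Finally, put

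$$\delta_*=\Delta\min\{\gamma/\chi,\sqrt{\mathrm{tol}}\}.$$

### 3.2. Convergence argument: linear systems

Consider $Hx=b$, where $H$ has spectrum in $[\mu,2]$ and $\mu=4^{-L}$ for an integer $L\ge0$. For the levels $j=0,\dots,L$, set

$$h_j=2^j,\qquad\ell_j=1+\min\{j,L-j\},\qquad\alpha_j=\frac{\ell_j^{-4/3}}{32},\qquad\delta_j=\frac{\beta}{(h_j\ell_j)^2},\tag{3}$$

where $\beta$ is a small constant. Then $\sum_j\alpha_j\le1/2$, $\delta_j\le\delta_{j-1}\le16\delta_j$, and $\delta_L=\beta\mu$.

Let $x=(x_t)_{t\in\mathbb Z}$ be a sequence of vectors. Define $(E_jx)_t$ as the value at $t$ of the polynomial of degree at most two that interpolates $x$ at $t_0$, $t_0-h_j$ and $t_0-2h_j$, where $t_0=h_j\lfloor t/h_j\rfloor$. Since $E_0x=x$, we have

$$x=\sum_{j=0}^Lq^j,\qquad q^j=E_jx-E_{j+1}x\quad(j<L),\qquad q^L=E_Lx.\tag{4}$$

On each block $\{t_0,\dots,t_0+h_j-1\}$, the sequence $q^j$ is a polynomial of degree at most two that is already known at time $t_0$. Three products therefore serve the whole block.

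**Algorithm 1: Multilevel recursive gradient**

**Input:** $b$ and $\mu=4^{-L}$. Set $T=\tau2^L$ for a constant integer $\tau$, $x_t=0$ for $t\le0$, and $m^j_{-1}=0$.

For $t=0,\dots,T-1$:

1. For each level $j$ such that $h_j$ divides $t$, consider the block starting at $t$.
   - Write $q^j=\sum_iv_i\psi_i$ on this block, where the $\psi_i$ are an orthonormal basis of the scalar polynomials of degree at most two on the block.
   - Query each $v_i$ at tolerance $\delta_j$, obtaining $\tilde v_i\approx Hv_i$. Set $g^j=\sum_i\tilde v_i\psi_i$ on the block.
2. Set $r_t=b-\sum_jg^j_t$ and update

$$m^j_t=\frac{h_jm^j_{t-1}+r_t}{h_j+1},\qquad x_{t+1}=2x_t-x_{t-1}+\frac16\Big(r_t-\sum_j\alpha_jm_t^j\Big).\tag{5}$$

**Result:** $\bar x=\frac2T\sum_{t=0}^{T-1}\sin^2(\pi t/T)\,x_t$.

**Theorem 1** *There are universal constants $\beta\in(0,1]$ and $\tau\ge2$ with the following property. Let $|\cdot|$ be the norm of any inner product for which $H$ is self-adjoint. Suppose that $H$ has spectrum in $[\mu,2]$ and that every query $(v,\delta)$ has error $|\varepsilon|\le2\delta|v|$. Then*

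$$|b-H\bar x|\le|b|/4.$$

*Algorithm 1 makes at most $3\tau2^{L-j}$ queries at level $j$, hence $O(\mu^{-1/2})$ in total. No tolerance is below $\beta\mu$, and the number of queries with tolerance at most $\delta$ is at most*

$$C\sqrt{\delta/\mu}\,\log\big(2+\min\{1/\delta,\delta/\mu\}\big).\tag{6}$$

We add three remarks.

1. Level $j$ needs $O(j+1)$ correct bits and receives an $O(2^{-j})$ fraction of the queries. The average number of bits is therefore bounded independently of the condition number.
2. The answers need not be unbiased, linear in $v$, or consistent with any one matrix.
3. The algorithm stores $O(L+1)$ vectors and computes no inner products in $\mathbb R^d$. One run can therefore be analyzed in several norms.

Higher accuracy follows by iterative refinement. The step $\mathrm{Refine}(y,b,\zeta)$ queries $y$ at tolerance $\zeta\mu/32$ and subtracts the answer from $b$. It runs Algorithm 1 on this difference and returns $y'=y+\bar x$.

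**Proposition 2** *Under the assumptions of Theorem 1, if $|b-Hy|\le\zeta|b|$ with $0<\zeta\le1$, then $|b-Hy'|\le\zeta|b|/2$.*

### 3.3. Convergence argument: eigenvectors

We apply the solver to $H=sI-A$. A product with $A$ gives a product with $H$ with an error of the same size. The algorithm lowers the shift $s$ until it is close to $\lambda_1$, and then refines the eigenvector.

**Algorithm 2: Multilevel eigensolver**

**Input:** $w_0,\Delta,\gamma,\chi,\mathrm{tol}$. Set $s=2$, $\mu=1$, $M=\lceil\log_2(100/\gamma)\rceil$ and $M'=\lceil\log_2(100\chi/\gamma)\rceil$.

1. Run a *phase* with $H=sI-A$. For $i=0,\dots,M$:
   - Start from $y_i=0$ and apply $y_i\leftarrow\mathrm{Refine}(y_i,w_i,\zeta)$ for $\zeta=1,\frac12,\dots,2^{1-M'}$.
   - Set $w_{i+1}=y_i/\|y_i\|$.
2. Let $\nu=\max_i\|y_i\|$. If $\nu<8/\Delta$, decrease $s$ by $1/(6\nu)$, let $\mu$ be the largest power of $1/4$ not exceeding $1/(6\nu)$, and return to Step 1.
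3. Set $w=w_M$, $y=y_M$ and $\zeta=1/100$. While $\zeta^2>\mathrm{tol}$:
   - Set $w\leftarrow y/\|y\|$.
   - Apply $y\leftarrow\mathrm{Refine}(y,w,\zeta')$ for $\zeta'=8\zeta,4\zeta,2\zeta,\zeta$, and then halve $\zeta$.

**Result:** $w$.

**Theorem 3** *Define*

$$K_0=\log\frac{2\chi}{\gamma},\qquad K=K_0\log\frac1\gamma+\log\frac1{\mathrm{tol}},\qquad\Lambda(\delta)=\log\Big(2+\min\Big\{\frac1\delta,\frac\delta\Delta\Big\}\Big).$$

*Against every adversary obeying Eq. (2), Algorithm 2 returns a unit vector satisfying Eq. (1). It makes $O(K/\sqrt\Delta)$ queries and never requests a tolerance below $c\delta_*$. Moreover, for all $\delta\in(0,1]$,*

$$N(\delta)\le CK\Big(K_0+\Lambda(\delta)\sqrt{\delta/\Delta}\Big).\tag{7}$$

Some comments on this theorem follow.

1. For $\chi=O(\gamma)$, the total is $O(\Delta^{-1/2}\log(1/(\gamma\,\mathrm{tol})))$. This is the worst-case bound of the noiseless Lanczos method, up to a constant.
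2. For $\chi=1$, the total has one more logarithm. The stringent accuracy $\Delta\gamma$, which is of order $\Delta/\sqrt d$ at a random start, is needed only polylogarithmically often.
3. No estimate of $\lambda_1$ or $\lambda_{k+1}$ is required. The memory is $O(\log(2/\Delta))$ vectors.

### 3.4. Refined analysis: matching lower bounds

The next result shows that both the finest tolerance and the square-root profile are necessary. It holds however many coarser queries the algorithm makes.

**Theorem 4** *Consider a possibly randomized algorithm with $N(1)<\infty$. Suppose that it achieves Eq. (1) with probability at least $2/3$ on every instance and against every adversary obeying Eq. (2). Then:*

*1) $N(4\delta_*)\ge1$.*

*2) $N(\delta)\ge c\sqrt{\delta/\Delta}\,\log(1/\gamma)$ whenever $24\Delta\le\delta\le1$ and $\gamma\le(\Delta/\delta)^C$.*

The condition on $\gamma$ describes a random start in polynomially large dimension. For $\chi=O(\gamma)$ and $\mathrm{tol}\ge\gamma$, part 2 matches Eq. (7) up to the factor $\Lambda(\delta)$. This factor is bounded at both ends of the range of $\delta$.

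## 4. Application to the Cost of Accuracy

Suppose that a query at tolerance $\delta$ costs $\mathrm{price}(\delta)>0$. We assume that the price is nonincreasing and *doubling*, meaning that $\mathrm{price}(\delta/2)=O(\mathrm{price}(\delta))$. The cost of an algorithm is the worst-case sum of the prices it pays. Constants below may depend on the doubling constant. Algorithm 2 does not need to know the price.

**Corollary 5** *1) Let*

$$\Phi=\sup_{\delta_*\le\delta\le1}\Big(1+\sqrt{\delta/\Delta}\Big)\,\mathrm{price}(\delta).$$

*Algorithm 2 costs $\widetilde O(\Phi)$. If $\gamma\le\Delta^C$, every algorithm as in Theorem 4 costs $\Omega(\Phi)$.*

*2) If $\mathrm{price}(\delta)=\delta^{-p}$ with $p>1/2$, Algorithm 2 costs*

$$O_p\Big(\Delta^{-p}\Big((\chi/\gamma)^p\log(1/\gamma)+\mathrm{tol}^{-p/2}\Big)\Big).$$

*For all $\gamma$, every algorithm as in Theorem 4 costs $\Omega_p\big(\Delta^{-p}((\chi/\gamma)^p+\mathrm{tol}^{-p/2})\big)$.*

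For $p=2$ and $\chi=O(\gamma)$, the cost is $O(\Delta^{-2}(\log(1/\gamma)+1/\mathrm{tol}))$. This answers the question of Chen et al. (2022) for fully adversarial noise, with no $\Delta^{-3}$ term. For $p=1$, the cost is linear in $1/\Delta$.

Implementations often offer only a few batch sizes or number formats. The next corollary quantifies the resulting loss.

**Corollary 6** *Let $\mathrm{price}(\delta)=\delta^{-2}$, $\mathrm{tol}=1/16$ and $\chi=\gamma\le\Delta^C$. Fix $J\ge1$, and require all tolerances to come from a list of $J$ values chosen in advance. The optimal cost over all lists and algorithms is*

$$\widetilde\Theta_J\Big(\Delta^{-2-\frac{3}{2(4^J-1)}}\Big).$$

One, two and three tolerances give the exponents $5/2$, $21/10$ and $85/42$. Thus $\Delta^{-5/2}$ is exactly the cost of using the same accuracy throughout.

Finally, sample complexities follow from a concentration bound for one batch.

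**Corollary 7** *With mini-batch products, Algorithm 2 achieves Eq. (1) with probability at least $0.8$ in each of the following settings.*

*1) If $A=\frac1n\sum_{i=1}^na_ia_i^\top$ with $\|a_i\|\le1$, the number of samples read is*

$$\widetilde O\Big(\min\Big\{\frac{\gamma^{-2}+\mathrm{tol}^{-1}}{\Delta^2},\ n+\frac{n^{3/4}}{\sqrt\Delta}\Big\}\Big).$$

*2) If $k=1$, the samples are i.i.d. from $\mathcal N(0,A)$, and $w_0$ is uniformly random, then $\widetilde O(d/(\Delta^2\,\mathrm{tol}))$ samples suffice.*

These gap dependences are known for two different methods that exploit unbiased noise (Jain et al., 2016; Garber et al., 2016). Here both follow from one deterministic theorem. They therefore also hold for any biased estimator with the same error bound.

## 5. Conclusion

Under adversarial noise, about $\sqrt{\delta/\Delta}$ products of accuracy $\delta\ge\Delta$ are necessary and sufficient for computing a leading eigenvector. One algorithm meets this requirement at all accuracies together.

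Our upper and lower bounds still differ by the logarithmic factors $\Lambda(\delta)$ and $K_0$, and we do not know whether these are necessary. Part 2 of Theorem 4 does not cover warm starts. The constants are not optimized, vector operations are assumed exact, and the method has not been tested numerically. Extensions to several distinct eigenvalues and to nonquadratic objectives are natural next steps.

## Appendix A. Proofs of Theorem 1 and Proposition 2

For a sequence $x$, write $\|x\|_2^2=\sum_t|x_t|^2$ and $\hat x(z)=\sum_tx_tz^t$. Extend the inner product to $\mathbb C^d$. For functions on the unit circle, $\|\cdot\|_2$ is the $L^2$ norm under the uniform probability measure, so $\|\hat x\|_2=\|x\|_2$. On the circle, define

$$\omega=|1-z|,\qquad\phi_j=\alpha_j\min\{h_j\omega,(h_j\omega)^{-1}\},\qquad\phi=\sum_j\phi_j\le\frac12.$$

The first lemma bounds the noise that a trajectory permits. The second bounds the trajectory that noise produces. Both use the weight $\mu+\omega^2\phi$.

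**Lemma 8** *For every square-summable $x$, the decomposition (4) satisfies*

$$\sum_{j=0}^L\delta_j\|q^j\|_2\le C\beta\,\|(\mu+\omega^2\phi)\hat x\|_2.$$

*Proof.* Fix $j$ and $t$. Put $h=h_j$, $W=\{t-3h+1,\dots,t\}$ and $(Dx)_u=x_u-x_{u-1}$. The vector $(x-E_jx)_t$ is a linear combination of values of $x$ on $W$, and it vanishes for polynomials of degree at most two. The three Lagrange coefficients have absolute values at most $3,3,1$. Hence the absolute values of all coefficients sum to at most $8$.

For $m\in\{1,3\}$, subtract from $x$ the polynomial of degree less than $m$ that agrees with it at the $m$ times just before $W$. Summing $D^mx$ successively $m$ times bounds the remainder on $W$ by $(3h)^{m-1}\sum_{u\in W}|(D^mx)_u|$. Young's convolution inequality then gives

$$\|x-E_jx\|_2\le8(3h)^m\|D^mx\|_2=8\cdot3^m\|(h\omega)^m\hat x\|_2.$$

Split $x$ into the parts whose transforms are supported on $\{h\omega\le1\}$ and $\{h\omega>1\}$. Use $m=3$ for the first part and $m=1$ for the second. By linearity of $E_j$,

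$$\|x-E_jx\|_2\le C\big\|\min\{(h_j\omega)^3,h_j\omega\}\hat x\big\|_2=C\frac{h_j^2}{\alpha_j}\|\omega^2\phi_j\hat x\|_2.$$

By Eq. (3), $\delta_j=32^{3/2}\beta h_j^{-2}\alpha_j^{3/2}$. The Cauchy–Schwarz inequality and $\sum_j\phi_j^2\le\phi^2$ yield

$$\sum_j\delta_j\|x-E_jx\|_2\le C\beta\sum_j\alpha_j^{1/2}\|\omega^2\phi_j\hat x\|_2\le C\beta\|\omega^2\phi\hat x\|_2.$$

Finally, Eq. (4) and $\delta_{j-1}\le16\delta_j$ give

$$\sum_j\delta_j\|q^j\|_2\le\beta\mu\|x\|_2+17\sum_j\delta_j\|x-E_jx\|_2.\qquad\blacksquare$$

**Lemma 9** *Let $f$ be finitely supported on $t\ge0$. Run Eq. (5) for all $t\ge0$ from the zero initial state, with $r_t=f_t-Hx_t$. Then $x$ is square-summable and*

$$\|(\mu+\omega^2\phi)\hat x\|_2\le C\|f\|_2.$$

*Proof.* In terms of formal power series, Eq. (5) reads

$$\frac{(1-z)^2}{z}\hat x=Q(z)(\hat f-H\hat x),\qquad Q(z)=\frac16\Big(1-\sum_j\frac{\alpha_j}{1+h_j(1-z)}\Big).\tag{8}$$

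Work in an orthonormal eigenbasis of $H$. A coordinate with eigenvalue $\lambda\in[\mu,2]$ satisfies $\hat x=Q\hat f/F_\lambda$, where

$$F_\lambda(z)=\frac{(1-z)^2}{z}+\lambda Q(z).$$

For $|z|\le1$ we have $|1+h_j(1-z)|\ge1$. Thus $|Q-\frac16|\le\frac1{12}$, and so $\frac1{12}\le|Q|\le\frac14$. Also,

$$\operatorname{Im}Q=\frac{\operatorname{Im}(1-z)}6\sum_j\frac{\alpha_jh_j}{|1+h_j(1-z)|^2},\qquad\operatorname{Im}\frac{(1-z)^2}z=(|z|^{-2}-1)\operatorname{Im}(1-z).\tag{9}$$

*Stability.* We check that $zF_\lambda$ has no zero in the closed unit disc.

- For nonreal $z$, Eq. (9) gives $\operatorname{Im}F_\lambda\ne0$.
- For $z\in(0,1]$, we have $F_\lambda>0$.
- For $z\in[-1,0)$, we have $F_\lambda\le-4+\frac12$.
- At $z=0$, we have $zF_\lambda=1$.

Hence $\hat x$ is analytic in a neighborhood of the closed disc, and $x$ is square-summable.

*Size of $F_\lambda$.* It remains to prove that $|F_\lambda|\ge c(\mu+\omega^2\phi)$ on the unit circle. There $F_\lambda=\lambda Q-\omega^2$. Put $a=\lambda|Q|\in[\mu/12,1/2]$.

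If $\omega^2\notin(a/2,2a)$, then $|F_\lambda|\ge|a-\omega^2|\ge(a+\omega^2)/3$, which suffices.

Otherwise $\omega\le1$, $\lambda\ge4a\ge2\omega^2$ and $\omega^2\ge\mu/24$. In this case

$$|\operatorname{Im}(1-z)|=\omega\sqrt{1-\omega^2/4}\ge\frac{\sqrt3}2\omega,\qquad|1+h_j(1-z)|^2=1+(h_j+h_j^2)\omega^2\le3\max\{1,h_j^2\omega^2\}.$$

Eq. (9) gives $|\operatorname{Im}Q|\ge\phi/24$, and hence $|F_\lambda|\ge\lambda|\operatorname{Im}Q|\ge\omega^2\phi/12$. Moreover, $h_L\omega\ge24^{-1/2}$ and $\alpha_L=1/32$, so

$$\omega^2\phi\ge\alpha_L\,\mu\min\{(h_L\omega)^3,h_L\omega\}\ge c\mu.$$

This proves the bound in the second case as well. $\blacksquare$

**Proof of Theorem 1.** *Step 1: the noise stays small.* Fix any run of the algorithm. For $0\le t<T$, let

$$e_t=\sum_jg^j_t-Hx_t,\qquad f_t=b-e_t.$$

Set $e_t=f_t=0$ at other times. For the analysis, continue Eq. (5) beyond time $T$ with $r_t=f_t-Hx_t$. This does not change $q^j_t$ for $t<T$.

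The $\psi_i$ are orthonormal, so each level-$j$ block in $[0,T)$ satisfies

$$\sum_t|g^j_t-Hq^j_t|^2=\sum_i|\tilde v_i-Hv_i|^2\le4\delta_j^2\sum_i|v_i|^2=4\delta_j^2\sum_t|q^j_t|^2.$$

Sum over blocks, apply the triangle inequality over levels, and use Lemmas 8 and 9:

$$\|e\|_2\le2\sum_j\delta_j\|q^j\|_2\le C\beta\|f\|_2\le C\beta\big(\sqrt T|b|+\|e\|_2\big).$$

The constant $C$ does not depend on $\beta$, $\tau$ or $L$. For small enough $\beta$, it follows that

$$\|f\|_2\le2\sqrt T|b|,\qquad\|e\|_2\le C\beta\sqrt T|b|,\qquad\|x\|_2\le C\sqrt T|b|/\mu.\tag{10}$$

*Step 2: averaging.* Let $\rho_t=\frac2T\sin^2(\pi t/T)$ for $0\le t\le T$, and $\rho_t=0$ otherwise. Then $\sum_t\rho_t=1$ and $\|\rho\|_2\le2/\sqrt T$. As a function of real $t$, $\rho$ has a $4\pi^2T^{-3}$-Lipschitz derivative. Therefore $\|\omega^2\hat\rho\|_2=\|D^2\rho\|_2\le CT^{-5/2}$.

By Eq. (8), the transform of $f-Hx$ on the circle is $-\omega^2\hat x/Q$. Parseval's identity gives

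$$\Big|\sum_t\rho_t(f_t-Hx_t)\Big|\le12\|\omega^2\hat\rho\|_2\|x\|_2.$$

Now $b-H\bar x=\sum_t\rho_te_t+\sum_t\rho_t(f_t-Hx_t)$. With Eq. (10), this implies

$$|b-H\bar x|\le C\Big(\beta+\frac1{\mu T^2}\Big)|b|=C(\beta+\tau^{-2})|b|.$$

Choose $\beta$ small and $\tau$ large to make the last factor at most $1/4$.

*Step 3: counting.* Level $j$ has $\tau2^{L-j}$ blocks, with at most three queries each. For $\delta\ge\beta\mu$, let $j$ be the first level with $\delta_j\le\delta$. The number of queries with tolerance at most $\delta$ is at most

$$6\tau2^{L-j}\le6\tau\ell_j\sqrt{\delta/(\beta\mu)}.$$

If $j\ge1$, then $\delta<\delta_{j-1}\le4^{1-j}$. Thus in all cases $\ell_j\le1+j\le C\log(2+1/\delta)$. Also $\delta/\mu\ge\beta4^{L-j}/(1+L-j)^2$, so $\ell_j\le1+L-j\le C\log(2+\delta/\mu)$. This proves Eq. (6). $\blacksquare$

**Proof of Proposition 2.** We have $|y|\le2|b|/\mu$, so the query for $Hy$ has error at most $\zeta|b|/8$. The computed residual therefore has norm at most $9\zeta|b|/8$. By Theorem 1,

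$$|b-Hy'|\le\Big(\frac18+\frac9{32}\Big)\zeta|b|\le\frac\zeta2|b|.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3

Define $|v|_*^2=\|Pv\|^2+\chi^2\|v\|^2$. Since $H=sI-A$ commutes with $P$, it is self-adjoint for the corresponding inner product. Eq. (2) implies $|\varepsilon|_*\le\sqrt2\,\delta|v|_*$. Thus Proposition 2 applies to both $\|\cdot\|$ and $|\cdot|_*$, provided that the spectrum of $H$ lies in $[\mu,2]$.

*Step 1: finding the shift.* Put $\sigma=s-\lambda_1$. We show by induction that each phase starts with

$$s\le2,\qquad\sigma/25\le\mu\le\sigma,\qquad\sigma\ge\Delta/48.\tag{11}$$

This holds initially because $\sigma\in[1,2]$. Assume Eq. (11) and put $e_i=Hy_i-w_i$. Since $2^{-M'}\le\gamma/(100\chi)$, Proposition 2 gives

$$\|e_i\|\le\frac1{100},\qquad\|Pe_i\|\le|e_i|_*\le\frac{\|Pw_i\|+\gamma}{100}.\tag{12}$$

In particular, $y_i\ne0$ and $\nu\sigma\le1.01$. Suppose that $\nu\sigma<1/3$. Starting from $\|Pw_0\|\ge\gamma$, induction on $i$ would give

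$$\|Pw_{i+1}\|=\frac{\|P(w_i+e_i)\|}{\sigma\|y_i\|}\ge3\cdot0.98\,\|Pw_i\|\ge2\|Pw_i\|.$$

Then $\|Pw_M\|>1$, which is impossible. Hence $1/3\le\nu\sigma\le1.01$.

If the algorithm changes the shift, the new value $\sigma'=\sigma-1/(6\nu)$ satisfies

$$\frac\Delta{48}<\frac1{6\nu}\le\frac\sigma2\le\sigma'\le\frac67\sigma.$$

The new $\mu$ lies between $1/(24\nu)\ge\sigma'/25$ and $1/(6\nu)\le\sigma'$. This proves Eq. (11). It also shows that there are $O(\log(2/\Delta))$ phases. In the last phase, $\sigma\le1.01\Delta/8\le\Delta/7$.

*Step 2: the last phase.* Now $H\succeq(\sigma+\Delta)I\succeq8\sigma I$ on the kernel of $P$. If $w$ is a unit vector and $Hy=w+e$ with $\|Pe\|<\cos\theta(w)$, then

$$\tan\theta(y)\le\frac{\sin\theta(w)+\|e\|}{8(\cos\theta(w)-\|Pe\|)}.\tag{13}$$

As long as $\cos\theta(w_i)\ge\gamma$, Eqs. (12) and (13), together with $1/\cos\theta\le1+\tan\theta$, give

$$\tan\theta(w_{i+1})\le\frac{1.01\tan\theta(w_i)+0.01}{7.84}\le\frac12\max\{\tan\theta(w_i),0.01\}.$$

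Since $\gamma\le1/2$, the condition $\cos\theta(w_i)\ge\gamma$ persists. Since $\tan\theta(w_0)\le1/\gamma$, we obtain $\tan\theta(w_M)\le0.01$.

*Step 3: local convergence.* We claim that the final loop maintains

$$\tan\theta(w)\le\zeta,\qquad\|w-Hy\|\le\zeta.$$

These bounds hold on entry. Put $w'=y/\|y\|$ and $e=Hy-w$. Eq. (13) gives $\tan\theta(w')\le\zeta/2$.

Let $u$ and $u'$ be the normalizations of $Pw$ and $Pw'$. The vector $u'$ is also the normalization of $P(w+e)$, so $\|u-u'\|\le2\|e\|/\|Pw\|\le3\zeta$. Furthermore, $\|w-u\|\le\zeta$ and $\|w'-u'\|\le\zeta/2$. Thus

$$\|w'-Hy\|\le\|w'-w\|+\zeta\le8\zeta.$$

The four refinement steps reduce this residual to $\zeta/2$, which proves the claim. On exit, $\sin^2\theta(w)\le\zeta^2\le\mathrm{tol}$.

*Step 4: counting.* Count the final loop as part of the last phase. Each phase then has $O(K)$ refinement steps. Each step consists of one residual query and one call to Algorithm 1.

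By Eq. (11), $\mu$ is comparable to $\sigma$, which decreases geometrically and stays above $\Delta/48$. Summing Eq. (6) over phases shows that the calls to Algorithm 1 contribute at most $CK\Lambda(\delta)\sqrt{\delta/\Delta}$ to $N(\delta)$. Their tolerances are at least $c\Delta$.

Residual queries have tolerance at least $c\mu\gamma/\chi$ in Step 1 of the algorithm, and at least $c\Delta\sqrt{\mathrm{tol}}$ in Step 3. Hence all tolerances are at least $c\delta_*$.

A phase other than the last has a residual query of tolerance at most $\delta$ only if $\mu\le C\delta\chi/\gamma$. There are $O(K_0+\log(2+\delta/\Delta))$ such phases, and each contributes $O(K)$ residual queries. This proves Eq. (7). Finally, $N(1)=O(K\log(2/\Delta)+K/\sqrt\Delta)=O(K/\sqrt\Delta)$. $\blacksquare$

## Appendix C. Proof of Theorem 4

**Part 1.** Suppose that $N(4\delta_*)=0$. Fix a unit vector $w_0$, and let $z$ be a uniformly random unit vector orthogonal to it. For $a,b>0$ with $a^2+b^2=1$, put

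$$u=aw_0+bz,\qquad A=\Delta uu^\top,\qquad A_0=\Delta a^2w_0w_0^\top.$$

If $\gamma/\chi\le\sqrt{\mathrm{tol}}$, take $a=\gamma$. Otherwise take $b=2\sqrt{\mathrm{tol}}$. In both cases $a\ge\gamma$ and $a^2<1-\mathrm{tol}$. Choose $0<\xi\le\min\{\gamma,\chi\sqrt{\mathrm{tol}}\}$ such that $(a+\xi)^2<1-\mathrm{tol}$.

The adversary answers $A_0v$ whenever Eq. (2) allows it, and $Av$ otherwise. The error of the first answer is

$$\varepsilon=(A_0-A)v=-\Delta b\big(a(w_0^\top v)z+(z^\top v)u\big).$$

Suppose that $|z^\top v|\le\xi\|v\|$. Then $a|w_0^\top v|\le\|Pv\|+\xi\|v\|$, and so

$$\|\varepsilon\|\le\Delta(ab+\xi)\|v\|,\qquad\|\varepsilon\|\le\Delta\big(b\|Pv\|+2\xi\|v\|\big).$$

In the first case these bounds give $\|\varepsilon\|\le2\Delta\gamma\|v\|=2\delta_*\chi\|v\|$. In the second they give $\|\varepsilon\|\le4\delta_*\max\{\|Pv\|,\chi\|v\|\}$. Either way, $A_0v$ is a legal answer at every tolerance above $4\delta_*$.

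Now simulate the algorithm for at most $N(1)$ queries with all answers equal to $A_0v$. Its queries and output are independent of $z$. For large $d$, with probability at least $0.9$, all these vectors satisfy $|z^\top v|\le\xi\|v\|$. On this event the real run coincides with the simulation, and its output has

$$(u^\top w)^2\le(a+\xi)^2<1-\mathrm{tol}.$$

Some fixed $z$ therefore makes the algorithm fail with probability at least $0.9$, a contradiction.

**Part 2.** We use the rank-one case of the main theorem of Simchowitz et al. (2018):

> There are constants $c_1,c_2>0$ such that, for every $g\in(0,1/2]$ and $d\ge\mathrm{poly}(1/g)$, there is a distribution of symmetric $d\times d$ matrices $G$ with $\lambda_1(G)=\|G\|\le6$ and $\lambda_1(G)-\lambda_2(G)\ge g$ for which the following holds. Any randomized algorithm making at most $c_1g^{-1/2}\log d$ exact products returns a unit vector $v$ with $v^\top Gv\ge(1-g/12)\lambda_1(G)$ with probability at most $\exp(-d^{c_2})$.

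The two spectral bounds follow, using interlacing, from the event $\mathcal E_{\mathrm{good}}(1/2)$ on which their deformed Wigner distribution is conditioned. Their conclusion is stated for $v^\top(G^2)^{1/2}v$, which is at least $v^\top Gv$.

Take $g=12\Delta/\delta$, $d=\lfloor(10\gamma)^{-2}\rfloor$, and

$$A=\frac12I+\frac\delta{12}G.$$

Then $0\preceq A\preceq I$, and the gap is at least $\Delta$. Draw $w_0$ uniformly, so that $\|Pw_0\|\ge\gamma$ with probability at least $0.9$.

Answer every query of tolerance above $\delta$ by $v/2$. This obeys Eq. (2) for every $\chi$, because $G$ commutes with $P$ and $\|G\|\le6$. Answer the other queries exactly, and abort if there are more than $N(\delta)$ of them.

With probability at least $0.6$, this simulation produces a vector satisfying Eq. (1) from at most $N(\delta)$ products with $G$. By the standard Chebyshev bound, another $Cg^{-1/2}\log(2/g)$ Lanczos steps reach Rayleigh quotient $(1-g/12)\lambda_1(G)$.

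If $\gamma\le(\Delta/\delta)^C$ for a large enough $C$, the cited theorem applies and gives

$$N(\delta)\ge g^{-1/2}\big(c_1\log d-O(\log(2/g))\big)\ge c\sqrt{\delta/\Delta}\,\log(1/\gamma).\qquad\blacksquare$$

## Appendix D. Proofs of the Corollaries

**Proof of Corollary 5.** 1) Group the tolerances of Algorithm 2 into $O(\log(1/\delta_*))$ dyadic intervals. By Theorem 3 and doubling, each group costs $\widetilde O(\Phi)$.

Conversely, every algorithm costs at least $N(\delta)\,\mathrm{price}(\delta)$ for each $\delta$. Part 2 of Theorem 4 handles the range $\delta\ge24\Delta$ in the definition of $\Phi$. On the remaining range, the expression in $\Phi$ is $O(\mathrm{price}(4\delta_*))$, and part 1 applies.

2) Since $\ell_j\le1+L-j$ and $p>1/2$, one call to Algorithm 1 costs at most

$$\sum_j3\tau2^{L-j}\delta_j^{-p}\le3\tau(\beta\mu)^{-p}\sum_{i\ge0}2^{-(2p-1)i}(1+i)^{2p}=O_p(\mu^{-p}).$$

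A refinement step with parameter $\zeta$ therefore costs $O_p((\zeta\mu)^{-p})$. Summing geometric series shows that a phase costs $O_p(M(\chi/\gamma)^p\mu^{-p})$ and that the final loop costs $O_p(\Delta^{-p}\mathrm{tol}^{-p/2})$. The sum of $\mu^{-p}$ over phases is $O_p(\Delta^{-p})$. The lower bound follows from part 1 of Theorem 4. $\blacksquare$

**Proof of Corollary 6.** Here $\delta_*=\Delta/4$. We may assume $\Delta<1/48$, since the claim is immediate from Theorems 3 and 4 otherwise. Put $\eta=3/(2(4^J-1))$.

*Upper bound.* Let $R=\Delta^{-\eta}$, $u_J=1$ and $u_{i-1}=R^2u_i^4$, so that $u_0=1/\Delta$. Use the list $\Delta u_1,\dots,\Delta u_{J-1},c\Delta$, and round every tolerance of Algorithm 2 down to the list. By Theorem 3, the $i$-th value is used $\widetilde O(\sqrt{u_{i-1}})$ times. It therefore contributes $\widetilde O(\Delta^{-2}\sqrt{u_{i-1}}/u_i^2)=\widetilde O(R\Delta^{-2})$ to the cost.

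*Lower bound.* Suppose that the list $\Delta u_1>\cdots>\Delta u_J$ allows cost $R\Delta^{-2}$, and put $u_0=1/\Delta$. By part 1 of Theorem 4, there is a first index $J'\le J$ with $u_{J'}\le48$.

For $1\le i\le J'$, apply part 2 at $\delta=\Delta u_{i-1}/2$. Every query with tolerance at most $\delta$ costs at least $(\Delta u_i)^{-2}$. Thus $R\ge c\sqrt{u_{i-1}}/u_i^2$, that is, $u_{i-1}\le(CR)^2u_i^4$. Iterating gives

$$1/\Delta\le(CR)^{2(4^{J'}-1)/3}\,48^{4^{J'}}.$$

Since $J'\le J$, we conclude that $R=\Omega_J(\Delta^{-\eta})$. $\blacksquare$

**Proof of Corollary 7.** Let $N=O(K/\sqrt\Delta)$ bound the total number of queries. We draw a fresh batch for each query and allow conditional failure probability $1/(10N)$. By a union bound, all answers then obey Eq. (2) with probability at least $0.9$.

1) Take $\chi=1$. The vectors $a_ia_i^\top v$ have norm at most $\|v\|$. The mean of $B$ uniform samples has expected error at most $\|v\|/\sqrt B$, and changing one sample changes this error by at most $2\|v\|/B$. By McDiarmid's inequality, $B=O(\delta^{-2}\log(10N))$ suffices. If this exceeds $n$, compute the product exactly.

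Now apply Corollary 5 with $\mathrm{price}(\delta)=\min\{n,\delta^{-2}\}$. We have both $\Phi\le2\delta_*^{-2}$ and $\Phi\le n+n^{3/4}\Delta^{-1/2}$, which gives the stated bound.

2) Take $\chi=d^{-1/2}$ and $\gamma=\chi/10$. The random start qualifies with probability at least $0.9$. In an eigenbasis of $A$, each coordinate of $(aa^\top-A)v$ is centered and subexponential with parameter $O(\|v\|)$.

By Bernstein's inequality, a batch of size $O(d\,\delta^{-2}\log(10dN))$ makes all $d$ error coordinates at most $\delta\|v\|/\sqrt d$ in absolute value, with the required probability. This implies both conditions in Eq. (2). Part 2 of Corollary 5 with $p=2$ completes the proof. $\blacksquare$
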